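# Quadratically Convergent Nonconvex Regularized Tensor Completion for Every Kurdyka-Łojasiewicz Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal averaging is an efficient way to complete tensors with nonconvex regularizers. Its guarantees, however, concern a surrogate objective, and they are sublinear when the Kurdyka-Łojasiewicz exponent is unfavorable. In this paper, we remove both limitations. We give a deterministic algorithm whose bounded runs converge to a critical point of the original objective, with error at most $\exp(-e^{cT})$ after $T$ evaluations, for all large $T$. The result holds for every subanalytic instance, with no growth, isolatedness or strict complementarity condition. For tensor completion, the algorithm keeps the "sparse plus low-rank" structure. A lower bound shows that the doubly exponential rate is optimal among deterministic methods that see the loss through values and gradients. The constants depend on the instance.

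## 1. Introduction

Color images, hyperspectral cubes and multi-relational networks are naturally stored as tensors, and often most of their entries are missing. A standard remedy is to penalize the singular values of every unfolding. A linear penalty gives the convex overlapped nuclear norm (Tomioka et al., 2010). Concave penalties shrink the leading singular values less, but they lead to a sum of several nonsmooth, nonconvex terms.

Yao, Kwok and Han (2019) made this model practical with NORT, a proximal average (PA) algorithm with momentum whose iterates are never stored densely. Their convergence theory has two limitations. First, the limit points are critical for a surrogate $F_\tau$ that depends on the stepsize, and they need not be critical for the objective $F$. Second, the rate depends on the Kurdyka-Łojasiewicz (KL) exponent, and it can be sublinear.

We show that neither limitation is intrinsic. The fixed points of a slightly perturbed PA step form finitely many curves as the stepsize $\mu$ tends to zero. These curves are power series in a fractional power of $\mu$, and their conditioning is only polynomial in $1/\mu$. Consequently, a fixed amount of work moves a point on such a curve from $\mu$ to $\mu^2$. This yields:

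1. convergence to an exact critical point of $F$ in $O(\log\log(1/\epsilon))$ evaluations, for every KL exponent (Theorem 3.6 and Corollary 3.7);
2. a limit whose objective value is no larger than that of any point in a supplied sequence, such as the iterates of NORT;
3. a version for tensor completion whose only nonlinear unknowns are the mode Gram matrices (Propositions 3.2 and 3.3);
4. a matching $\Omega(\log\log(1/\epsilon))$ lower bound (Theorem 3.8).

Like KL rates, these bounds are asymptotic and assume exact arithmetic. All proofs are in the Appendix.

**Notation.** Tensors lie in $\mathbb R^{I_1\times I_2\times I_3}$, and $I_\times=I_1I_2I_3$. The mode-$i$ unfolding of $X$ is $X_{\langle i\rangle}$, and $W^{\langle i\rangle}$ folds a matrix back. Norms are Euclidean (Frobenius), except that derivatives carry operator norms. The limiting subdifferential is $\partial$. *Definable* means globally subanalytic. A function is *subanalytic* if its restriction to every ball is definable. This includes semialgebraic and real analytic functions.

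## 2. Related Works

### 2.1 Nonconvex Low-Rank Tensor Completion

We consider

$$\min_X\ F(X)\equiv f(X)+\frac1D\sum_{i=1}^D g_i(X).\tag{1}$$

Tensor completion, with observations $O$ on the index set $\Omega$ and weights $\lambda_i>0$, is the case

$$f(X)=\tfrac12\|P_\Omega(X-O)\|^2,\qquad g_i(X)=\lambda_i\phi(X_{\langle i\rangle}),\qquad \phi(W)=\sum_j\kappa(\sigma_j(W)).\tag{2}$$

**Assumption 1.** $F$ is bounded below, $\nabla f$ is $\rho$-Lipschitz, each $g_i$ is Lipschitz, and $f,g_1,\dots,g_D$ are subanalytic. In (2), $\kappa$ is concave, nondecreasing, Lipschitz and subanalytic on $[0,\infty)$, with $\kappa(0)=0$, and $\rho=1$.

The capped-$\ell_1$, log-sum (LSP), SCAD and MCP penalties all qualify. The truncated nuclear norm fits (1), though not (2).

We call $X$ *critical* if $0\in\nabla f(X)+\frac1D\sum_i\partial g_i(X)$. For weakly convex $g_i$, as with LSP, SCAD and MCP, this says that $0$ is a Fréchet subgradient of $F$.

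**Lemma 2.1** (Lu et al., 2015). *Let $W=U\operatorname{Diag}(\sigma_j)V^\top$ be an SVD, and let $y_j$ be the largest minimizer of $\frac12(y-\sigma_j)^2+\alpha\kappa(y)$ over $y\ge0$. Then $U\operatorname{Diag}(y_j)V^\top$ is a proximal point of $\alpha\phi$ at $W$.*

NORT averages the $D$ proximal points of a gradient step of size $1/\tau$. Theorem 3.5 of Yao et al. (2019) states that its limit points are critical for $F_\tau$. Their Theorem 3.7 assumes the KL property with desingularizing function proportional to $\alpha^\beta$. The objective gap then decays at least linearly if $\beta\ge\frac12$, and as $O(T^{-1/(1-2\beta)})$ if $\beta<\frac12$. Yao et al. (2022) extend the method to higher orders and other losses.

### 2.2 Convergence Rates

This dependence on $\beta$ is the standard one for descent methods (Attouch & Bolte, 2009; Frankel et al., 2015). Variable smoothing removes the surrogate. It has complexity $O(\epsilon^{-3})$ for weakly convex terms (Böhm & Wright, 2021), and Tao (2026) proves whole-sequence convergence for splitting methods of this type.

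Faster rates have needed regularity at the limit. Examples are eventual linear convergence in matrix completion (Wen et al., 2019) and superlinear convergence of Newton-type splitting (Themelis et al., 2020). Nearly linear local rates are known for nonsmooth functions with quadratic growth (Davis & Jiang, 2022) and for smooth functions with fourth-order growth (Davis et al., 2024).

### 2.3 Extrapolation toward Singular Solutions

Fitting a fractional power series to a solution path is the *power series endgame* of Morgan et al. (1992), and our method builds on this idea. The closest rate result that we know is by Karapetyants et al. (2026), who prove superlinear convergence of an endgame for polynomial systems of corank one. Stoer et al. (1998) expand in $\sqrt\mu$ to solve degenerate complementarity problems. Bach (2020) applies Richardson extrapolation to smoothing, under nondegeneracy conditions. The use of generic perturbations to obtain regularity is also well established (Drusvyatskiy et al., 2016).

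When a polynomial description of the problem is available, deflation (Leykin et al., 2006) and elimination (Renegar, 1992) give doubly exponential rates. We use no such description. Our problems are nonsmooth, need not be algebraic, and can have nonisolated solutions of any corank.

**Table 1.** Dependence on the accuracy $\epsilon$, each in the measure of the cited work.

| method | target | condition | evaluations |
|---|---|---|---|
| NORT | surrogate $F_\tau$ | $\beta\ge1/2$ | $O(\log(1/\epsilon))$ |
| NORT | surrogate $F_\tau$ | $\beta<1/2$ | $O(\epsilon^{-(1-2\beta)})$ |
| Böhm & Wright | $F$ | weakly convex | $O(\epsilon^{-3})$, non-asymptotic |
| Davis et al. | $F$ | smooth, quartic growth, local start | $O(\log^2(1/\epsilon))$ |
| Algorithm 1 | $F$ | subanalytic, any $\beta$ | $O(\log\log(1/\epsilon))$ |

## 3. Tensor Completion at a Doubly Exponential Rate

### 3.1 Structure-aware Fixed-Point Equations

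We write a perturbed PA fixed-point condition as $\Gamma(z,\mu)=a$, where $\mu$ is the stepsize and $a$ is the perturbation. Let $\mu_0=1/(2\rho+4)$.

**Definition 1.** A *scheme* consists of a bounded open set $\mathcal E\subset\mathbb R^d$, a map $\Gamma(z,\mu)\in\mathbb R^d$, a tensor-valued map $\Xi(z,\mu)$, and a routine Start. Both maps are defined for all $z\in\mathbb R^d$ and $0<\mu\le\mu_0$. The following must hold for some constant $C$.

- **(S1)** $\Gamma$ and $\Xi$ are definable in $(z,\mu)$ when $z$ is restricted to a ball.
- **(S2)** For every tensor $Y$, $a\in\mathcal E$ and $\delta>0$, Start$(Y,a,\mu,\delta)$ terminates with a point $z$ such that
$$\|\Gamma(z,\mu)-a\|\le\delta,\qquad F(\Xi(z,\mu))\le F(Y)+C\mu(1+\|Y\|^2).$$
- **(S3)** Let $\mu_k\to0$, $a_k\in\mathcal E$ and $\|\Gamma(z_k,\mu_k)-a_k\|\le1$. If $\Xi(z_k,\mu_k)$ is bounded, then $z_k$ is bounded and every limit point of $\Xi(z_k,\mu_k)$ is critical.

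#### 3.1.1 General Composite Problems

**Scheme I** takes $z=X$, $\Xi(X,\mu)=X$, the open unit ball as $\mathcal E$, and

$$\Gamma(X,\mu)=X+\frac1\mu\nabla f(X)+\frac1{\mu^2}\Big(X-\frac1D\sum_{i}\operatorname{prox}_{\mu g_i}(X)\Big).\tag{3}$$

Ties in the proximal step are broken by a definable rule, for example lexicographically. One evaluation uses one gradient and $D$ proximal steps, as one PA iteration does. Start repeats $X\leftarrow X-\mu^2(\Gamma(X,\mu)-a)$ from $Y$ until $\|\Gamma(X,\mu)-a\|\le\delta$.

**Proposition 3.1.** *Under Assumption 1, Scheme I satisfies (S1)–(S3) for problem (1).*

#### 3.1.2 Working with Gram Matrices

Scheme I stores dense tensors. For (2), this can be avoided because singular value shrinkage depends only on a Gram matrix, a fact also used in reweighted least squares (Fornasier et al., 2011).

**Scheme II** takes $z=G=(G_1,\dots,G_D)$ with symmetric $G_i\in\mathbb R^{I_i\times I_i}$, so that $d=\sum_iI_i(I_i+1)/2$. Let $y_i(\sigma)\in[0,\sigma]$ be the largest minimizer in Lemma 2.1 for $\alpha=\mu\lambda_i$. Obtain $P_i$ from $G_i$ by replacing each eigenvalue $\gamma>0$ with $y_i(\sqrt\gamma)/\sqrt\gamma$, and the other eigenvalues with $0$. Put

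$$\bar P_GZ=\frac1D\sum_i(P_iZ_{\langle i\rangle})^{\langle i\rangle},\qquad Z_\mu(X)=(1-\mu^2)X-\mu P_\Omega(X-O).$$

Since $0\preceq\bar P_G\preceq I$, the affine map $X\mapsto\bar P_GZ_\mu(X)$ is a contraction with factor $1-\mu^2$. Let $\Xi(G,\mu)$ be its fixed point. With $Z=Z_\mu(\Xi(G,\mu))$, define

$$\Gamma(G,\mu)_i=\mu^{-4}\big(G_i-Z_{\langle i\rangle}Z_{\langle i\rangle}^\top\big).\tag{4}$$

The set $\mathcal E$ consists of the tuples $a=(E_1,\dots,E_D)$ with $2I\prec E_i\prec3I$. Start runs, from $X_0=Y$,

$$Z_t=Z_\mu(X_t),\qquad G^t_i=(Z_t)_{\langle i\rangle}(Z_t)_{\langle i\rangle}^\top+\mu^4E_i,\qquad X_{t+1}=\bar P_{G^t}Z_t.\tag{5}$$

It returns the first $G^t$ with $\|\Gamma(G^t,\mu)-a\|\le\delta$ and $F(\Xi(G^t,\mu))\le F(X_t)+\mu$. Without its $\mu^2$ and $\mu^4$ terms, (5) is the PA iteration of NORT with $\tau=1/\mu$.

**Proposition 3.2.** *Under Assumption 1, Scheme II satisfies (S1)–(S3) for problem (2).*

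#### 3.1.3 Complexities

A *structured product* multiplies a vector by an unfolding of a "sparse plus low-rank" tensor. Proposition 3.2 of Yao et al. (2019) computes these products without forming the tensor.

**Proposition 3.3.** *In Scheme II, evaluating $\Gamma$, $\Xi$ or $F\circ\Xi$ takes $O(1)$ symmetric eigendecompositions of order at most $\max_iI_i$, and a number of structured products bounded independently of $\mu$. The space needed is that of NORT with ranks $k_i=\operatorname{rank}P_i$, plus $O(d)$.*

As for NORT, we claim no a priori bound on the ranks $k_i$.

### 3.2 Use of Extrapolation

The correction step is Steffensen's derivative-free form of Newton's method. At $(z,\nu)$, let $h=\|\Gamma(z,\nu)-a\|$. If $h=0$, leave $z$ unchanged. Otherwise, with an orthonormal basis $b_1,\dots,b_d$, set

$$z\leftarrow z-B^\dagger(\Gamma(z,\nu)-a),\qquad Bb_k=\frac{\Gamma(z+hb_k,\nu)-\Gamma(z,\nu)}h.\tag{6}$$

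A *jump* from $(z,\mu)$ has two integer parameters $q\le r$. Put

$$s=\mu^{1/q},\qquad p=4qr,\qquad J=\lceil\log_2(4p)\rceil,\qquad s_j=s(1-j\mu^r)\quad(0\le j\le p).$$

Let $z_j$ be the result of $J$ steps (6) from $z$ with $\nu=s_j^q$. The jump returns the value at $s^2$ of the interpolating polynomial:

$$z^+=\sum_{j=0}^pw_jz_j,\qquad w_j=\prod_{l\ne j}\frac{s^2-s_l}{s_j-s_l}.\tag{7}$$

Its cost, at most $(p+1)J(d+1)$ evaluations, does not depend on $\mu$. Alternatively, (6) can be solved by at most $d$ conjugate gradient iterations on the normal equations, with the columns of $B$ recomputed when needed. This takes $O(d^2)$ evaluations per step and only $O(d)$ extra space.

Suitable values of $q$, $r$ and $a$ are unknown, so we find them by trial. Fix a countable dense set $\mathcal D\subset\mathcal E$. Fix also a list $(q_r,a_r)_{r\ge1}$, with $q_r\le r$, in which each element of $\{1,2,\dots\}\times\mathcal D$ occurs infinitely often.

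The algorithm also reads an arbitrary sequence of *reference tensors* $Y_1,Y_2,\dots$. They may all equal one initial guess. We write $Y$ for the reference with the smallest objective among those read so far.

**Algorithm 1.** Proximal Average with a Puiseux Endgame (PAPE).

For stage $r=1,2,\dots$:

1. Set $(q,a)=(q_r,a_r)$, read a reference, and set $\mu=2^{-r}\mu_0/(1+\|Y\|^2)$.
2. Set $z=\text{Start}(Y,a,\mu,\mu^r)$ and output $X=\Xi(z,\mu)$.
3. Compute $z^+$ by (7), set $X^+=\Xi(z^+,\mu^2)$, and read a reference.
4. With $s=\mu^{1/q}$, test whether
$$\|\Gamma(z^+,\mu^2)-a\|\le\mu^{2r},\qquad\|X^+-X\|\le\sqrt s,\qquad F(X^+)\le F(Y)+\sqrt s.\tag{8}$$
5. If (8) holds, set $(z,\mu,X)\leftarrow(z^+,\mu^2,X^+)$, output $X$, and return to step 3. Otherwise, end the stage.

The nodes $s_j$ are always positive, since $p\mu^r\le4r^2\,2^{-r(r+2)}<1$.

### 3.3 Convergence Analysis

The first result says that, for most $a$, all degeneracy is polynomial in $\mu$.

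**Proposition 3.4.** *Let $\mathcal B\subset\mathbb R^d$ be a closed ball. For every $a$ outside a nowhere dense set, there are an integer $M\ge1$ and finitely many definable curves $z^b(\mu)\in\mathcal B$ with $\Gamma(z^b(\mu),\mu)=a$, such that the following hold for all small $\mu$.*

1. *The maps $\Gamma(\cdot,\mu)$ and $\Xi(\cdot,\mu)$ are $C^2$ on the ball of radius $\mu^M$ about $z^b(\mu)$. There, $D_z\Gamma$, $D_z^2\Gamma$ and $D_z\Xi$ have norm at most $\mu^{-M}$, and so does $[D_z\Gamma(z^b(\mu),\mu)]^{-1}$.*
2. *If $z\in\mathcal B$ and $\|\Gamma(z,\mu)-a\|\le\mu^M$, then $\|z-z^b(\mu)\|\le\mu^{-M}\|\Gamma(z,\mu)-a\|$ for some $b$.*

The second says that a jump stays on its curve.

**Proposition 3.5.** *In this setting, fix $b$, and fix $q$ such that $z^b(\mu)$ is a convergent power series in $\mu^{1/q}$. For all large $r$ and all $\mu\le2^{-r}$,*

$$\|z-z^b(\mu)\|\le\mu^{r-M}\quad\Longrightarrow\quad\|z^+-z^b(\mu^2)\|\le\mu^{3r}.$$

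#### 3.3.1 With Any KL Exponent

Let $\underline F=\inf_jF(Y_j)$.

**Theorem 3.6.** *Let Assumption 1 hold, and run Algorithm 1 with Scheme I on (1) or with Scheme II on (2). Suppose that the outputs are bounded. This is the case whenever $\{F\le\underline F+\eta\}$ is bounded for some $\eta>0$.*

*Then the algorithm has a last stage. The outputs $X_0,X_1,\dots$ of that stage converge to a critical point $X^*$ of $F$, with $F(X^*)\le\underline F$ and*

$$\|X_t-X^*\|\le2\cdot2^{-2^{t-1}}\qquad(t\ge1).$$

**Corollary 3.7.** *Let $X^{(T)}$ be the latest output after $T$ evaluations of $\Gamma$, $\Xi$ and $F$, counted over all stages.*

1. *Under the hypotheses of Theorem 3.6, there are $c>0$ and $T_0$ such that, for $T\ge T_0$,*
$$\|X^{(T)}-X^*\|+|F(X^{(T)})-F(X^*)|\le\exp(-e^{cT}).$$
2. *If $F$ is coercive and the references are dense, then $X^*$ is a global minimizer.*

**Remark 3.1.** The constants $c$ and $T_0$ depend on the instance, including its dimension. We do not bound them, and $T_0$ can be enormous, especially in part 2. The corollary does not improve dimension-free worst-case bounds.

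**Remark 3.2.** In (2), $F$ is coercive whenever $\kappa$ is unbounded, as for LSP. For bounded $\kappa$, boundedness of the outputs is a real hypothesis, as is usual in KL analyses. Yao et al. (2019) assert that a limit point exists without such a hypothesis, and we do not recover that assertion. Section 4.3 shows that it cannot be dropped from Theorem 3.6.

#### 3.3.2 Optimality of the Rate

The following explicit bound follows the classical argument of Brent et al. (1973) for root finding.

**Theorem 3.8.** *Consider any deterministic algorithm for the scalar problem $\min_xf(x)+|x|$ that learns about $f$ through queries returning $f(x)$ and $f'(x)$. There is an entire function $f$, real on $\mathbb R$ with $\frac12\le f''\le\frac32$, for which the queries $x_T$ and the unique critical point $x^*$ satisfy*

$$|x_T-x^*|\ge2^{-4^{T+1}}\qquad\text{for every }T\ge1.$$

An algorithm that reports an estimate after each query can be made to query that estimate, which at most doubles $T$. The hard instance satisfies Assumption 1 and does not change with $T$. Hence, in the oracle model of Scheme I, the optimal complexity is $\Theta(\log\log(1/\epsilon))$, even when the constants may depend on the instance.

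## 4. Examples

### 4.1 Bias of the Surrogate

Take a single observed entry $O=2$, with $D=2$, $\kappa(y)=y$ and $(\lambda_1,\lambda_2)=(1,5)$. Then $F(x)=\frac12(x-2)^2+3|x|$ has the unique critical point $0$. For every $\tau>1$, the PA map is a contraction with fixed point $1/(\tau+1)$. Thus no stepsize makes the surrogate exact, while PAPE converges to $0$.

### 4.2 Arbitrarily Small $\beta$

Keep $O=2$, and take $\lambda_1=\lambda_2=1$ and an integer $n\ge2$. Let $\kappa'(y)=2-y+(y-1)^{2n-1}/(2n)$ on $[0,2]$, with $\kappa'$ constant afterwards. Assumption 1 holds, $F$ is coercive, and $F(x)=F(1)+(x-1)^{2n}/(4n^2)$ on $[0,2]$.

Here $\beta=1/(2n)$, so the KL rate gives only $|x_T-1|=O(T^{-1/(2n-2)})$. Corollary 3.7 gives $\exp(-e^{cT})$ for every $n$.

### 4.3 An Objective without a Minimizer

Take a $2\times2\times1$ tensor with observations $O_{11}=0$ and $O_{12}=O_{21}=1$. Let $D=2$, $\lambda_i=1$ and $\kappa(y)=\min(y,\frac14)$. If $\sigma_1(X)<\frac14$, then $f(X)>\frac9{16}$. Otherwise $F(X)\ge\frac14$, and equality would need a rank-one completion, which does not exist.

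The matrices $Y_j$ with rows $(1/j,1)$ and $(1,j)$ have $F(Y_j)\to\frac14$. With these references, no point satisfies $F\le\underline F$.

## 5. Conclusion

In this paper, we showed that neither the bias of the proximal average nor the KL exponent limits the type of asymptotic rate attainable in nonconvex tensor completion. Bounded runs of PAPE converge to exact critical points at a doubly exponential rate, and this rate is optimal for deterministic first-order access to the loss. The results are theoretical. Useful bounds on the time at which the rate sets in, and a finite-precision analysis, remain open.

## Appendix A. Proofs

We use the following standard facts (van den Dries, 1998; van den Dries & Miller, 1996). Sets specified by first-order formulas in definable sets are definable.

- **(F1)** A definable map on an open set is $C^2$ off a relatively closed definable set of smaller dimension. Definable maps do not increase dimension. For nonempty definable $S$, $\dim(\overline S\setminus S)<\dim S$. The critical values of a definable $C^1$ map into $\mathbb R^n$ have dimension less than $n$.
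- **(F2)** If $S\subset\mathbb R^d\times\mathbb R$ is definable and $\dim S\le d$, then $\{\mu:(a,\mu)\in S\}$ is finite for all $a$ outside a nowhere dense set.
- **(F3)** Discrete definable sets are finite. A definable family of finite sets indexed by $\mu$ is, for small $\mu>0$, given by finitely many definable curves.
- **(F4)** For small $\mu>0$, a definable function of $\mu$ is a convergent Laurent series in some $\mu^{1/q}$, with finitely many negative powers. In particular, a positive one exceeds some $\mu^M$.

### A.1 Proposition 3.1

Let $L$ be a common Lipschitz constant of the $g_i$, and let $W_i=\operatorname{prox}_{\mu g_i}(X)$. Comparing $W_i$ with $X$ in the proximal problem gives $\|W_i-X\|\le2\mu L$. So on a ball, (3) involves $f$ and the $g_i$ only on a larger ball. This proves (S1).

For (S2), let

$$e_i(X)=\min_W\Big\{g_i(W)+\frac1{2\mu}\|W-X\|^2\Big\},\qquad H(X)=f(X)+\frac1D\sum_ie_i(X)+\frac\mu2\|X-a\|^2.$$

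Then $g_i-\mu L^2/2\le e_i\le g_i$. Put $u=\mu(\Gamma(X,\mu)-a)$. Using $W_i$ as a competitor in $e_i(X')$ gives

$$H(X')\le H(X)+\langle u,X'-X\rangle+\tfrac12(\mu^{-1}+\rho+\mu)\|X'-X\|^2.$$

Since $\mu(\rho+\mu)\le\frac12$, the step $X'=X-\mu u$ lowers $H$ by at least $\mu\|u\|^2/4$. As $H$ is bounded below, Start terminates. Its output satisfies

$$F(X)\le H(Y)+\mu L^2/2\le F(Y)+\tfrac\mu2\|Y-a\|^2+\mu L^2/2.$$

For (S3), the tensor $V_i=(X-W_i)/\mu$ lies in $\partial g_i(W_i)$ and has norm at most $2L$. Moreover,

$$\nabla f(X)+\frac1D\sum_iV_i=\mu(\Gamma(X,\mu)-X),$$

which tends to zero along the given sequence. Pass to a subsequence on which $X$ and all $V_i$ converge. The graph of $\partial g_i$ is closed, so the limit is critical. ∎

### A.2 Proposition 3.2

The function $y_i$ is definable in $(\sigma,\mu)$ for bounded $\sigma$. Hence $P_i$ is definable for bounded $G$. The tensor $\Xi$ is a rational function of the $P_i$ and $\mu$. This proves (S1).

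For $E_i\succ0$, write $[Z]_i=[Z_{\langle i\rangle},\ \mu^2E_i^{1/2}]$ for the unfolding with $I_i$ extra columns. If $G_i=[Z]_i[Z]_i^\top$, then Lemma 2.1 gives

$$P_i[Z]_i\ \text{ is a proximal point of }\mu\lambda_i\phi\text{ at }[Z]_i.\tag{9}$$

Note that $\phi$ is Lipschitz on matrices of a fixed size and is unchanged by appending zero columns.

**(S2).** Let $f_\mu=f+\frac\mu2\|\cdot\|^2$, so that $Z_\mu(X)=X-\mu\nabla f_\mu(X)$. For a tuple $W=(W_i)$ of padded matrices, let $\bar W$ be the average of their folded left blocks. Define

$$Q(W,X)=f_\mu(X)+\langle\nabla f_\mu(X),\bar W-X\rangle+\frac1D\sum_i\Big(\lambda_i\phi(W_i)+\frac1{2\mu}\|W_i-[X]_i\|^2\Big).$$

By (9), the tuple $W^{t+1}_i=P_i[Z_t]_i$ minimizes $Q(\cdot,X_t)$, and $\bar W^{t+1}=X_{t+1}$. The variance identity and the smoothness of $f_\mu$ give

$$Q(W,X)-Q(W,\bar W)\ge\Big(\frac1{2\mu}-\frac{1+\mu}2\Big)\|\bar W-X\|^2\ge\|\bar W-X\|^2.$$

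Let $W^0_i=[Y_{\langle i\rangle},0]$ and $\Phi_t=Q(W^t,X_t)$. Then

$$\Phi_{t+1}+\|X_{t+1}-X_t\|^2\le Q(W^{t+1},X_t)\le\Phi_t.$$

We have $\Phi_0=F(Y)+\frac\mu2\|Y\|^2+O(\mu^3)$. Since $\phi$ is Lipschitz, we also have $\Phi_t\ge F(X_t)+\frac\mu2\|X_t\|^2-O(\mu)$. The implied constants do not depend on $Y$, $a$ or $t$.

Thus $X_t$ is bounded, $X_{t+1}-X_t\to0$, and $F(X_t)\le F(Y)+O(\mu)(1+\|Y\|^2)$. The contraction property gives

$$\|\Xi(G^t,\mu)-X_t\|\le\mu^{-2}\|X_{t+1}-X_t\|\to0.$$

By (4) and (5), $\Gamma(G^t,\mu)\to a$. Also $F(\Xi(G^t,\mu))-F(X_t)\to0$. So Start terminates, and (S2) holds.

**(S3).** Drop the index $k$, and put $X=\Xi(G,\mu)$ and $Z=Z_\mu(X)$. Now use $E_i=\Gamma(G,\mu)_i$ in the definition of $[Z]_i$. The residual bound gives $I\preceq E_i\preceq4I$, and (4) gives $G_i=[Z]_i[Z]_i^\top$. Hence $G$ is bounded.

Let $V_i=(I-P_i)Z_{\langle i\rangle}/\mu$. By (9),

$$\tilde V_i=\big[V_i,\ \mu(I-P_i)E_i^{1/2}\big]\in\lambda_i\,\partial\phi\big([Z]_i-\mu\tilde V_i\big),$$

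so $\tilde V_i$ is bounded. The identity $X=\bar P_GZ$ reads

$$\nabla f(X)+\mu X+\frac1D\sum_iV_i^{\langle i\rangle}=0.$$

Pass to a subsequence with $X\to X^*$ and $V_i\to V_i^*$. Then $\nabla f(X^*)+\frac1D\sum_i(V_i^*)^{\langle i\rangle}=0$ and $[V_i^*,0]\in\lambda_i\partial\phi([X^*_{\langle i\rangle},0])$.

It remains to remove the padding. By Theorem 7.1 of Lewis & Sendov (2005), $V\in\partial\phi(W)$ if and only if there is an SVD $W=\sum_j\sigma_ju_jv_j^\top$ with

$$V=\sum_j\theta_ju_jv_j^\top,\qquad\theta_j\in\partial[\kappa(|\cdot|)](\sigma_j).$$

Apply this to the padded pair. Whenever $(\sigma_j,\theta_j)\ne(0,0)$, the vector $v_j$ vanishes on the padded coordinates. Keep these terms, and complete them with pairs $(0,0)$ to a decomposition of the unpadded matrices. This is allowed because $0$ minimizes $\kappa(|\cdot|)$. Hence $V_i^*\in\lambda_i\partial\phi(X^*_{\langle i\rangle})$, and $X^*$ is critical. ∎

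### A.3 Proposition 3.3

Let $A=(1-\mu^2)I-\mu P_\Omega\succ0$, and let $U_i$ be an orthonormal basis of the range of $P_i$. The tensor $\Xi$ solves

$$(I-\bar P_GA)X=\mu\bar P_GP_\Omega(O).$$

The operator on the left is self-adjoint and positive definite for the inner product $\langle X,AX'\rangle$. It preserves the subspace

$$\mathcal L=\Big\{\sum_i(U_iV_i^\top)^{\langle i\rangle}:\ V_i\text{ arbitrary}\Big\},$$

which contains the right side. So conjugate gradients from zero stay in $\mathcal L$ and terminate within $\dim\mathcal L\le I_\times$ iterations.

Elements of $\mathcal L$ are stored through the factors $V_i$, and linear combinations do not enlarge these factors. For $X\in\mathcal L$, the tensor $AX$ is sparse plus low-rank. Applying $\bar P_G$ to it, or taking its inner product with an element of $\mathcal L$, needs $O(\sum_ik_i)$ structured products. A mode-$i$ Gram matrix needs $2I_i$ more. The eigenvalues of the Gram matrices of $\Xi$ give the regularizer in $F(\Xi)$. ∎

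### A.4 Proposition 3.4

Let $\mathcal B'\supset\mathcal B$ be an open ball. By (S1) and (F1), both maps are $C^2$ on an open definable set $\mathcal U\subset\mathcal B'\times(0,\mu_0)$ whose complement in this product has dimension at most $d$. Let $\mathcal G$ be the graph of $\Gamma$ over the product, and let $\mathcal G_0$ be its graph over $\mathcal U$. By (F1), $\dim(\overline{\mathcal G}\setminus\mathcal G_0)\le d$.

Call $(a,\mu)$ *bad* if either of the following holds:

- $(z,\mu,a)\in\overline{\mathcal G}\setminus\mathcal G_0$ for some $z$;
- $(a,\mu)$ is a critical value of $(z,\mu)\mapsto(\Gamma(z,\mu),\mu)$ on $\mathcal U$.

The bad pairs form a definable set of dimension at most $d$. By (F2), for $a$ outside a nowhere dense set, $(a,\mu)$ is not bad once $\mu$ is small. Fix such an $a$.

Every solution of $\Gamma(z,\mu)=a$ in $\mathcal B$ then has $(z,\mu)\in\mathcal U$ and $D_z\Gamma$ invertible. The solutions are therefore isolated. By (F3), they form finitely many definable curves $z^b$.

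For each $b$ and $\mu$, consider the supremum of the numbers $\eta\le1$ with two properties: the ball of radius $\eta$ about $z^b(\mu)$ lies in the $\mu$-slice of $\mathcal U$, and the four norms in part 1 are at most $1/\eta$. This supremum is a positive definable function of $\mu$. By (F4), it exceeds $\mu^{M_0}$ for some $M_0$ common to all $b$. This proves part 1 for every $M\ge M_0$.

If $e=\|z-z^b(\mu)\|\le\mu^{2M_0}$, Taylor's theorem gives

$$\|\Gamma(z,\mu)-a\|\ge\mu^{M_0}e-\tfrac12\mu^{-M_0}e^2\ge\tfrac12\mu^{M_0}e.\tag{10}$$

On the rest of $\mathcal B$, the infimum of $\|\Gamma(\cdot,\mu)-a\|$ is positive. Otherwise, a minimizing sequence would have a limit $z\in\mathcal B$ with $(z,\mu,a)\in\overline{\mathcal G}$, and hence in $\mathcal G_0$. This $z$ would be a solution distinct from every $z^b(\mu)$, which is impossible.

The infimum, capped at $1$, is definable in $\mu$. So it exceeds $\mu^M$ for some $M>M_0$. Together with (10), this proves part 2. ∎

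### A.5 Proposition 3.5

**One correction step.** Suppose that $\Gamma(z^*,\nu)=a$ and $\Lambda\ge3\sqrt d$. Suppose also that $\|[D_z\Gamma(z^*,\nu)]^{-1}\|\le\Lambda$, and that $\|D_z\Gamma\|,\|D_z^2\Gamma\|\le\Lambda$ within distance $1/\Lambda$ of $z^*$.

Let $e=\|z-z^*\|$ satisfy $0<e\le\Lambda^{-5}$. Then $0<h\le\Lambda e$, where positivity follows as in (10). All points used in (6) lie within $1/\Lambda$ of $z^*$. Each column of $B$ differs from the corresponding column of $D_z\Gamma(z^*,\nu)$ by at most $\Lambda(e+h)\le2\Lambda^2e$. Hence

$$\|B-D_z\Gamma(z^*,\nu)\|\le\Lambda^3e,\qquad\|B^{-1}\|\le2\Lambda.$$

The new error is at most

$$2\Lambda\big(\Lambda^3e^2+\tfrac12\Lambda e^2\big)\le\Lambda^5e^2.\tag{11}$$

So each step at least squares the quantity $\Lambda^5e$. This is also true when $e=0$.

**Accuracy at the nodes.** The function $\zeta(s)=z^b(s^q)$ is holomorphic on a neighborhood of a disc $|s|\le2\varrho$, where $\|\zeta\|\le C_0$. Recall that $q$ is fixed, $p=4qr$ and $\mu\le2^{-r}$. For large $r$, we therefore have $s\le\varrho$, $\mu^2\le s_j^q\le\mu$, and

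$$\|z-\zeta(s_j)\|\le\mu^{r-M}+O(p\mu^r)\le2\mu^{r-M}.$$

By Proposition 3.4, (11) applies at each $\nu=s_j^q$ with $\Lambda=\mu^{-2M}$. Initially, $\Lambda^5e\le2\mu^{r-11M}\le\mu^{r/2}$. Since $2^{J-1}\ge2p\ge p+4$,

$$\|z_j-\zeta(s_j)\|\le\mu^{r2^{J-1}}\le\mu^{r(p+4)}.$$

**Extrapolation.** We have $|s^2-s_l|\le s$ and $|s_j-s_l|\ge s\mu^r$ for $j\ne l$. So $|w_j|\le\mu^{-rp}$, and the node errors contribute at most $(p+1)\mu^{4r}$ to (7).

Hermite's remainder formula on the circle $|\omega|=2\varrho$ gives

$$\zeta(s^2)-\sum_jw_j\zeta(s_j)=\frac1{2\pi\mathrm i}\oint\frac{\zeta(\omega)}{\omega-s^2}\prod_{j=0}^p\frac{s^2-s_j}{\omega-s_j}\,d\omega.$$

The norm of this remainder is at most

$$2C_0(s/\varrho)^p=2C_0(\varrho^{-4q}\mu^4)^r\le2C_0\mu^{7r/2}$$

for large $r$. The two errors add up to at most $\mu^{3r}$, and $\zeta(s^2)=z^b(\mu^2)$. ∎

### A.6 Theorem 3.6 and Corollary 3.7

**Behavior within a stage.** A stage begins with $s\le\frac12$, because $q\le r$ and $\mu\le2^{-r}$. Each accepted jump squares $s$. By (8), the outputs of any one stage satisfy

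$$\|X_{t+1}-X_t\|\le2^{-2^{t-1}}\qquad(t\ge0).\tag{12}$$

These bounds sum to less than $2$.

**Boundedness.** If there are finitely many stages, (12) shows that the outputs are bounded. Otherwise, let $X^r$ be the first output of stage $r$. Each stage reads a new reference, so (S2) gives

$$\limsup_{r\to\infty}F(X^r)\le\underline F.\tag{13}$$

If $\{F\le\underline F+\eta\}$ is bounded, then the $X^r$ are bounded. By (12), so are all outputs.

**There is a last stage.** Suppose not. Let $(z^r,\mu^{(r)})$ be the state in step 2 of stage $r$. By (S3), all $z^r$ lie in a closed ball $\mathcal B$. Since $\mathcal D$ is dense in the open set $\mathcal E$, it contains a point $a$ to which Proposition 3.4 applies. Put $X^b(\mu)=\Xi(z^b(\mu),\mu)$. By (F4), choose $q$ such that all $z^b$ and $X^b$ are Laurent series in $\mu^{1/q}$. The $z^b$ are bounded, so they have no negative powers.

Infinitely many stages use the pair $(q,a)$. By part 2 of Proposition 3.4, there is a single $b$ such that infinitely many of them begin with

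$$\|z-z^b(\mu)\|\le\mu^{r-M}.\tag{14}$$

For large $r$, (14) and part 1 of Proposition 3.4 imply

$$\|\Xi(z,\mu)-X^b(\mu)\|\le\mu^{r-2M}\le\mu^{1/q}.\tag{15}$$

Thus $X^b(\mu^{(r)})$ is bounded along these stages, and the series for $X^b$ has no negative powers either. Let $\bar X$ be its constant term. Then $\|X^b(\mu)-\bar X\|=O(\mu^{1/q})$, and (13) and (15) give $F(\bar X)\le\underline F$.

Take one of these stages with $r$ large, and suppose that (14) holds before a jump. Proposition 3.5 gives $\|z^+-z^b(\mu^2)\|\le\mu^{3r}$. So (14) holds again at $(z^+,\mu^2)$, and

$$\|\Gamma(z^+,\mu^2)-a\|\le\mu^{-2M}\mu^{3r}\le\mu^{2r}.$$

By (15), both $X$ and $X^+$ lie within $O(s)$ of $\bar X$. The implied constant does not depend on $r$ or $\mu$. Since $F$ is locally Lipschitz,

$$\|X^+-X\|=O(s),\qquad F(X^+)\le\underline F+O(s)\le F(Y)+O(s).$$

As $s\le2^{-r/q}$, both $O(s)$ terms are below $\sqrt s$ for large $r$. So (8) holds. By induction, this stage never ends, which is a contradiction.

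**The limit.** Start always terminates, so the last stage accepts infinitely many jumps. By (12), its outputs converge to some $X^*$, and

$$\|X_t-X^*\|\le\sum_{u\ge t}2^{-2^{u-1}}\le2\cdot2^{-2^{t-1}}\qquad(t\ge1).$$

The first test in (8) and (S3) show that $X^*$ is critical. Every reference is eventually read, so the third test gives $F(X^*)\le\underline F$. This proves the theorem.

For the corollary, the work before the first jump of the last stage is finite. Each later pass through steps 3–5 uses at most some fixed number $K$ of evaluations. Part 1 follows with any $c<(\log2)/K$, using the local Lipschitz continuity of $F$. In part 2, continuity gives $\underline F=\min F$. ∎

### A.7 Theorem 3.8

Let $\delta_t=2^{-4^{t+1}}$ and $f_0(x)=\frac12(x-2)^2$. We construct functions $f_t$, and write $\xi_t$ for the solution of $f_t'(\xi_t)=-1$, so that $\xi_0=1$. Let $x_1,\dots,x_t$ be the first $t$ queries of the algorithm on $f_{t-1}$. We maintain, for $t\ge1$,

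$$\tfrac12\le f_t''\le\tfrac32,\qquad|\xi_t-\xi_{t-1}|\le18\delta_t,\qquad|\sin(\xi_t-x_t)|\ge2\delta_t.\tag{16}$$

Since $18\sum_{v>u}\delta_v\le\delta_u$, property (16) up to index $t-1$ implies $|\sin(\xi_{t-1}-x_u)|\ge\delta_u$ for all $u<t$. Define

$$\psi_t(x)=\sin(x-\xi_{t-1})\prod_{u<t}\sin^2(x-x_u).$$

Then

$$\psi_t'(\xi_{t-1})\ge\prod_{u<t}\delta_u^2\ge2^{10}\delta_t^{2/3}.$$

If $|\sin(\xi_{t-1}-x_t)|\ge2\delta_t$, set $\varepsilon_t=0$. Otherwise, set $\varepsilon_t=9\delta_t/\psi_t'(\xi_{t-1})$. In both cases $0\le\varepsilon_t\le\delta_t^{1/3}/100$. Put $f_t=f_{t-1}+\varepsilon_t\psi_t$.

On $\mathbb R$ we have $|\psi_t''|\le4t^2$, and $\sum_t4t^2\delta_t^{1/3}/100<\frac12$. This gives the first part of (16). If $\varepsilon_t=0$, the other two parts are immediate. If $\varepsilon_t>0$, then $f_t'(\xi_{t-1})+1=9\delta_t$, so

$$6\delta_t\le|\xi_t-\xi_{t-1}|\le18\delta_t.$$

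Hence $|\sin(\xi_t-\xi_{t-1})|\ge4\delta_t$. The inequality $|\sin(\alpha+\alpha')|\le|\sin\alpha|+|\sin\alpha'|$ then gives the last part of (16).

On $\mathbb C$ we have $|\psi_t(x)|\le e^{2t|\operatorname{Im}x|}$. So $f_t$ converges locally uniformly to an entire function $f$, with $\frac12\le f''\le\frac32$ on $\mathbb R$. Each $\psi_v$ vanishes together with its derivative at $x_1,\dots,x_{v-1}$. The construction is therefore consistent, and the queries of the algorithm on $f$ are exactly $x_1,x_2,\dots$.

Finally, $\xi_t$ converges to a point $x^*>0$ with $f'(x^*)=-1$. This is the unique critical point of $f+|\cdot|$, and for every $T$,

$$|x_T-x^*|\ge|\sin(x^*-x_T)|\ge2\delta_T-18\sum_{v>T}\delta_v\ge\delta_T.\qquad∎$$
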